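# Finite-Time Set Aggregation for Multiple Lagrangian Systems: Sharp Conditions on the Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian systems that are attracted to their own convex targets and to their neighbors are known to approach the intersection of the targets. We ask whether they ever get inside it. We assume a fixed connected graph, a bounded intersection with nonempty interior, and weak damping. The answer then depends on the inertia. Suppose the systems have $m$ degrees of freedom and a common, configuration-dependent inertia matrix with $\lambda_{\max}(M)\operatorname{tr}M^{-1}<m+1$ on the boundary of the intersection. We show that, from almost every initial state, they all enter the intersection in finite time and stay there. For $m=2$ the hypothesis says that the condition number of $M$ is below $2$. A version for unequal inertias is also given. For $m\ge2$, the constant $m+1$ cannot be raised on any connected graph with unit weights: Coriolis forces can keep an agent outside forever, for an open set of initial states and every small damping. For constant inertias and polyhedral targets, it suffices in every dimension that the ratio of the largest to the smallest inertia eigenvalue be below $2$. A one-agent example shows that this constant is also optimal when $m\ge2$.

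## I. Introduction

Finding a common point of convex sets by projections is a classical problem [3], and distributed versions for first-order agents were developed in [4], [5]. Meng *et al.* [1], [2] carried the problem over to mechanical agents. Each Lagrangian system is pulled toward its own target and toward its neighbors, and its velocity is damped. On a fixed connected graph this law needs no model information, and the distance to the intersection tends to zero whatever the inertia matrices are.

If the intersection is a docking area or a safe region, one wants to be inside it, and convergence of the distance does not give that. Finite-time guarantees in cooperative control are usually obtained from non-Lipschitz feedback [6], [7]. In convex feasibility, termination through overshoot goes back to the reflection method of Motzkin and Schoenberg [8]. Under Slater's condition, it has been proved for the Douglas–Rachford algorithm with affine and polyhedral sets [9], and for methods that tighten the constraints [10]. For damped second-order gradient systems, convergence was established in [11], [13], [14], and the effect of flat minima under vanishing damping was studied in [12]. These works do not treat arrival under anisotropic, configuration-dependent inertia, and we know of no earlier inertia threshold for it.

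In this work we keep the Lipschitz law of [1] and ask which inertias let the group overshoot into the intersection. Three decay rates suggest the answer. With damping $k$, an oscillation of inertia $\ell$ decays at rate $k/(2\ell)$. A coasting motion of inertia $h$ decays at rate $k/h$, and so does the Coriolis force generated by an oscillation of inertia $h$. These last two effects can press an agent against its target from outside. An oscillation that would release the agent outlasts them when $h<2\ell$. For fixed connected graphs and bounded intersections with interior, our contributions are the following.

- For arbitrary closed convex targets and weak damping, a trace condition on the inertia gives finite-time aggregation from almost every initial state (Theorem 1). For identical agents with two degrees of freedom, the condition is that the condition number be below $2$.
- For polyhedral targets, constant inertias and weak damping, an eigenvalue ratio below $2$ suffices in every dimension (Theorem 2).
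- Both constants are optimal for $m\ge2$. The first is optimal on every connected unit-weight graph, and the second already for one agent (Theorems 3 and 4).

Several tools are borrowed. Pointedness of normal cones is used as in [9]. The Laplace transform argument is modeled on oscillation theory [15], and the positive filter is the input shaper of [16]. We also use eigenvalue counting for quadratic pencils [17], the perturbed energy of [13], and an integral test for exponential decay in the spirit of [18].

Section II fixes notation and states the problem. Sections III and IV treat convex and polyhedral targets. Section V gives the counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Convex analysis

For a closed convex set $\mathcal X$, let $P_{\mathcal X}$ be the projection and $\|y\|_{\mathcal X}$ the distance to $\mathcal X$. The function $\frac12\|y\|_{\mathcal X}^2$ is convex, with $1$-Lipschitz gradient $y-P_{\mathcal X}(y)$. This gradient lies in the normal cone at $P_{\mathcal X}(y)$, where
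$$N_{\mathcal X}(x)=\{\nu:\ \nu^T(y-x)\le0\ \text{ for all }y\in\mathcal X\}.$$
The map $x\mapsto N_{\mathcal X}(x)$ has a closed graph. If $\mathcal X$ contains the ball $B(o,r)$, then
$$\nu^T(x-o)\ge r\|\nu\|,\qquad \nu\in N_{\mathcal X}(x).\tag{1}$$

### B. Graph theory

The graph on $\{1,\dots,n\}$ is undirected, with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Put $\mathcal L=L\otimes I_m$ and $\mathbf x=\mathbf 1\otimes x$. The vectors $\mathbf x$ form the *consensus subspace*. On its orthogonal complement, $\mathcal L\ge\lambda_2I$. For $n=1$ we set $\lambda_2=\infty$.

### C. Problem definition

Agent $i$ obeys the Euler–Lagrange equations of the kinetic energy $\frac12\dot q_i^TM_i(q_i)\dot q_i$:
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i,\qquad q_i\in\mathbb R^m.\tag{2}$$
Each $M_i$ is symmetric and $C^2$, with eigenvalues bounded above and below by positive constants. The control law of [1] is
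$$\tau_i=-k\dot q_i-\big(q_i-P_{\mathcal X_i}(q_i)\big)-\sum_ja_{ij}(q_i-q_j),\qquad k>0.\tag{3}$$

**Assumption 1.** The graph is fixed and connected. The sets $\mathcal X_i$ are closed and convex, and $\mathcal X_0=\bigcap_i\mathcal X_i$ satisfies $B(o,r)\subset\mathcal X_0\subset B(o,R)$ for some $o$ and $0<r\le R$.

**Definition 1.** A solution achieves *finite-time set aggregation* if there is $T$ such that $q_i(t)\in\mathcal X_0$ for all $i$ and all $t\ge T$.

Let $m_*$ be the least eigenvalue of $M_i(x)$ over all $i$ and $x\in\partial\mathcal X_0$. We call the damping *weak* if
$$k^2\le2\mu m_*,\qquad \mu=\frac{r^2}{nR^2}\,\frac{\lambda_2}{1+\lambda_2}.\tag{4}$$
The last factor is read as $1$ when $n=1$.

Write $F_i=q_i-P_{\mathcal X_i}(q_i)$, $U=\frac12q^T\mathcal Lq+\frac12\|F\|^2$ and $\mathcal N(x)=\prod_iN_{\mathcal X_i}(x)$. The letters $C$ and $c$ denote positive constants that may change from line to line. "Almost every" refers to Lebesgue measure on the states $(q,\dot q)\in\mathbb R^{2nm}$.

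**Lemma 1.** Under Assumption 1, every solution of (2)–(3) converges exponentially to a state $(\mathbf x_\infty,0)$ with $x_\infty\in\mathcal X_0$. The convergence is uniform on bounded sets of initial states, so $x_\infty$ is a continuous function of the initial state.

*Proof.* We first recall an error bound [3]. Let $\delta=\max_i\|y\|_{\mathcal X_i}>0$. The point $y'=(ry+\delta o)/(r+\delta)$ is a convex combination of $P_{\mathcal X_i}(y)$ and a point of $B(o,r)$, for each $i$. Thus $y'\in\mathcal X_0$, and $\|y-y'\|=\delta\|y'-o\|/r\le\delta R/r$. Applying this to the mean of the $q_i$ gives
$$\|q\|_{\mathcal Q}^2\le CU(q),\qquad\mathcal Q=\{\mathbf x:x\in\mathcal X_0\}.$$

Let $p_i=M_i(q_i)\dot q_i$ and $E=\frac12\dot q^Tp+U$. Then $\dot E=-k\|\dot q\|^2$, so solutions are bounded. Also $\dot p=-k\dot q-\nabla U+O(\|\dot q\|^2)$. For $s\in\mathcal Q$, consider
$$V=\tfrac k2\|q-s\|^2+(q-s)^Tp+bE.$$
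Convexity gives $(q-s)^T\nabla U\ge U$. Hence $V\ge0$ and $\dot V\le-E$ for a large constant $b$. Taking $s=P_{\mathcal Q}(q(T))$ yields $\int_T^\infty E\le CE(T)$ for all $T$. Since $E$ is nonincreasing, it decays exponentially, and so do $\|\dot q\|$ and $\|q\|_{\mathcal Q}$. All constants are uniform on bounded sets. ∎

A solution with $x_\infty\in\operatorname{int}\mathcal X_0$ achieves finite-time set aggregation. We therefore study the solutions with $x_\infty\in\partial\mathcal X_0$.

## III. Finite-Time Aggregation with Convex Targets

### A. Decay of the target forces

In this subsection, Assumption 1 and (4) hold and $x\in\partial\mathcal X_0$ is fixed. We suppose that there are a symmetric matrix $\underline M>0$ and a number $h$ with
$$\underline M\le M_i(x)\le hI\ \text{ for all }i,\qquad h<2\ell,\quad\ell:=\lambda_{\min}(\underline M).\tag{5}$$
Set
$$\alpha=\frac k{2\ell},\qquad\beta=\frac kh,\qquad\kappa=\frac{k^2}{4\ell}.$$
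Then $\alpha<\beta$. Since $m_*\le h<2\ell$, condition (4) gives $\kappa<\mu<\lambda_2$.

Let $\mathbf M=\operatorname{diag}(M_i(x))$ and $K_\sigma=k\sigma I-\sigma^2\mathbf M$, so that $K_\sigma\le\kappa I$ for all real $\sigma$. Let $A=A(x)$ be the matrix of the linear system
$$\mathbf M\ddot z+k\dot z+\mathcal Lz=0$$
in the variable $Z=(z,\dot z)$.

**Lemma 2.**

1. The nonreal eigenvalues of $A$ have real parts in $[-\alpha,-\beta/2]$.
2. The real eigenvalues are semisimple. They are $0$, with multiplicity $m$, and $-\sigma_1,\dots,-\sigma_m$, where $\sigma_j\ge\beta$ and $\sum_j\sigma_j\le k\operatorname{tr}\underline M^{-1}$.
3. For $0<\sigma<\beta$, the inverse $G_\sigma=(K_\sigma-\mathcal L)^{-1}$ exists. There is $c_1>0$, independent of $\sigma$, such that $\phi^T(G_\sigma-I)\phi\ge c_1\|\phi\|^2$ for all $\phi\in\mathcal N(x)$.

*Proof.* Let $(s^2\mathbf M+ks+\mathcal L)w=0$ with $\|w\|=1$. Then $s$ is a root of $as^2+ks+b$, where $a=w^*\mathbf Mw\in[\ell,h]$ and $b\ge0$. This proves 1) and excludes positive eigenvalues.

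If $0<K\le\kappa I$, then $K-\mathcal L$ is positive definite on the consensus subspace and negative definite on its orthogonal complement. It is therefore invertible, with exactly $m$ positive eigenvalues. This applies to every $K$ on the segment from $K_\sigma$ to $\kappa I$ when $0<\sigma<\beta$. Differentiating the inverse along the segment gives $G_\sigma\ge(\kappa I-\mathcal L)^{-1}$.

For a unit vector $\phi\in\mathcal N(x)$, (1) gives $\|\sum_i\phi_i\|\ge r/R$. So the consensus component of $\phi$ has squared norm at least $\theta=r^2/(nR^2)$. For $n\ge2$ it follows that
$$\phi^T(G_\sigma-I)\phi\ge\frac\theta\kappa-\frac{1-\theta}{\lambda_2-\kappa}-1=\frac{(1+\lambda_2)(\mu-\kappa)+\kappa^2}{\kappa(\lambda_2-\kappa)}>0.$$
For $n=1$ the lower bound is $1/\kappa-1>0$. This proves 3).

For $\sigma>\alpha$ we have $\partial_\sigma K_\sigma<0$. Hence the ordered eigenvalues of $K_\sigma-\mathcal L$ decrease strictly to $-\infty$. Exactly $m$ of them cross zero, at points $\sigma_j\ge\beta$. Moreover,
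$$K_\sigma-\mathcal L\le I_n\otimes(k\sigma I-\sigma^2\underline M)-\mathcal L.$$
Since $\kappa<\lambda_2$, the right side has as many positive eigenvalues as $k\underline M^{-1}$ has eigenvalues above $\sigma$. So the ordered $\sigma_j$ are bounded by the ordered eigenvalues of $k\underline M^{-1}$.

Finally, $\ker\mathcal L$ has dimension $m$. A Jordan chain at a real $s$ would give a nonzero $w$ with $w^T(2s\mathbf M+kI)w=0$. This is impossible for $s=0$ and for $s\le-\beta$. ∎

Let $\Pi_0$, $\Pi_r$ and $\Pi_c$ be the spectral projections of $A$ for the zero, negative and nonreal eigenvalues. Their ranks are $m$, $m$ and $2nm-2m$. The next result shows that the target forces die out faster than every free oscillation.

**Proposition 1.** Consider a solution with $x_\infty=x$, and put $z=q-\mathbf x$ and $Z=(z,\dot z)$. For every $\sigma\in(\alpha,\beta)$, we have $\int_0^\infty e^{\sigma t}\|F\|\,dt<\infty$ and
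$$Z(t)=e^{At}\xi+O(e^{-\sigma t})\quad\text{for some }\xi\in\operatorname{ran}\Pi_c.\tag{6}$$

*Proof.* Since $\|\ddot z\|\le C\|Z\|$, the closed loop can be written as
$$\mathbf M\ddot z+k\dot z+\mathcal Lz=-F+\Delta,\qquad\|\Delta\|\le C\|Z\|^2.\tag{7}$$
Equivalently, $\dot Z=AZ+g$ with $\|g\|\le C(\|F\|+\|\Delta\|)$. Since $Z\to0$, we have $\Pi_0Z(t)=-\int_t^\infty\Pi_0g$. Define
$$\sigma_0=\sup\Big\{\sigma:\int_0^\infty e^{\sigma t}(\|F\|+\|\Delta\|)\,dt<\infty\Big\},$$
which is positive by Lemma 1.

It suffices to prove $\sigma_0\ge\beta$. Indeed, variation of constants and Lemma 2 then give (6), with $\xi=\Pi_cZ(0)+\int_0^\infty e^{-At}\Pi_cg\,dt$.

Suppose that $\sigma_0<\beta$. Variation of constants gives $Z=O(e^{-\sigma t})$ for all $\sigma<\min\{\sigma_0,\beta/2\}$. By (7), there is therefore $\bar\sigma\in(\sigma_0,\beta)$ with $\int_0^\infty e^{\bar\sigma t}\|\Delta\|\,dt<\infty$.

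*Step 1: removing the oscillations.* To each eigenvalue $-a+i\omega$ of $A$ with $\omega>0$, associate the operator
$$y(\cdot)\mapsto y(\cdot)+e^{a\pi/\omega}y(\cdot+\pi/\omega).$$
Let $\mathcal S$ be the product of these operators, repeated according to algebraic multiplicity. Then $\mathcal Sy(t)=\sum_jb_jy(t+t_j)$ with $b_j>0$ and $t_j\ge0$, and one of the terms is $y(t)$.

Each factor acts nilpotently on the free motions belonging to $-a\pm i\omega$. Hence $\mathcal S$ annihilates $e^{At}\Pi_c$, and
$$\|\mathcal S\Pi_cZ(t)\|\le C\int_t^{t+\max t_j}\|g\|.$$
Adding the other two components, we obtain
$$\|\mathcal SZ(t)\|\le C\Big(e^{-\beta t}+\int_0^te^{-\beta(t-s)}\|g(s)\|\,ds+\int_t^\infty\|g(s)\|\,ds\Big).$$
Let $w$ be a positive, locally Lipschitz weight with $w(0)=1$ and $\sigma_0/2\le\dot w/w\le\bar\sigma$. Fubini's theorem gives
$$\int_0^\infty w\|\mathcal SZ\|\,dt\le C\Big(1+\int_0^\infty w\|F\|\,dt\Big),\tag{8}$$
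with $C$ independent of $w$.

*Step 2: a tail estimate.* We have $F_i\in N_{\mathcal X_i}(P_{\mathcal X_i}(q_i))$ and $P_{\mathcal X_i}(q_i)\to x$. By (1) and the closed graph property, for any $\delta>0$ and all large $t$,
$$\sum_i(x-o)^TF_i\ge\tfrac r2\|F\|,\qquad\|F\|_{\mathcal N(x)}\le\delta\|F\|.\tag{9}$$
The number $\delta$ will be fixed below. We shift the time origin so that (9) holds for all $t\ge0$.

For $T\ge0$ and $\sigma\in[\sigma_0/2,\sigma_0)$, write
$$\hat y=\int_T^\infty e^{\sigma(t-T)}\mathcal Sy(t)\,dt,\qquad\mathcal I=\int_T^\infty e^{\sigma(t-T)}(\mathcal S\|F\|)(t)\,dt.$$
By (8), we may apply $\mathcal S$ to (7) and integrate by parts. The result is
$$\hat z=G_\sigma(\hat F+b),\qquad\|b\|\le C\|\mathcal SZ(T)\|+C\int_T^\infty e^{\sigma(t-T)}\|\Delta\|\,dt.$$

Let $\phi$ be the projection of $\hat F$ onto $\mathcal N(x)$. The coefficients of $\mathcal S$ are positive, and the distance to a convex cone is sublinear. Thus (9) gives
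$$\|\phi-\hat F\|\le\delta\mathcal I,\qquad\|\phi\|\ge(c_0-\delta)\mathcal I,\qquad c_0=\frac r{2R\sqrt n}.$$
Since $z_i-F_i=P_{\mathcal X_i}(q_i)-x$, we have $\phi^Tz\le\phi^TF$ at all times. Hence $\phi^T\hat z\le\phi^T\hat F$, that is,
$$\phi^T(G_\sigma-I)\hat F\le-\phi^TG_\sigma b.$$
Part 3) of Lemma 2 now gives $c_1\|\phi\|\le C\delta\mathcal I+C\|b\|$. Here $C$ depends only on the maximum of $\|G_\sigma\|$ over $[\sigma_0/2,\sigma_0]$.

Fixing $\delta$ small, we conclude that $\mathcal I\le C\|b\|$. Letting $\sigma\uparrow\sigma_0$, we get for every $T\ge0$
$$\int_T^\infty e^{\sigma_0(t-T)}\|F\|\,dt\le C\|\mathcal SZ(T)\|+C\int_T^\infty e^{\sigma_0(t-T)}\|\Delta\|\,dt.\tag{10}$$

*Step 3: improving the exponent.* Let $0<\varepsilon<\bar\sigma-\sigma_0$ and $\Lambda\ge1$. Put
$$u(t)=\min\{e^{\varepsilon t},\Lambda\},\qquad J_\Lambda=\int_0^\infty e^{\sigma_0t}u\|F\|\,dt.$$
By (10), $J_\Lambda$ is finite. Multiply (10) by $e^{\sigma_0T}u(T)$ and integrate over $T\ge0$. Using $\int_0^tu\ge(u(t)-1)/\varepsilon$ on the left and (8) on the right, we find
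$$\varepsilon^{-1}(J_\Lambda-J_1)\le C(1+J_\Lambda)+C\int_0^\infty te^{(\sigma_0+\varepsilon)t}\|\Delta\|\,dt.$$
The last integral is finite, and $C$ depends on neither $\varepsilon$ nor $\Lambda$. For $\varepsilon<1/(2C)$, the quantity $J_\Lambda$ therefore stays bounded as $\Lambda\to\infty$. Thus $\int_0^\infty e^{(\sigma_0+\varepsilon)t}\|F\|\,dt<\infty$, which contradicts the definition of $\sigma_0$. ∎

### B. Aggregation from almost every initial state

Solutions satisfying (6) occupy less phase volume than Liouville's formula allows to a set of positive measure. This gives the main result.

**Theorem 1.** Let Assumption 1 and (4) hold. Suppose that for each $x\in\partial\mathcal X_0$ there are a symmetric matrix $\underline M>0$ and a number $h$ such that
$$\underline M\le M_i(x)\le hI\ \text{ for all }i,\qquad h\operatorname{tr}\underline M^{-1}<m+1.\tag{11}$$
Then, for almost every initial state, the solution of (2)–(3) has $x_\infty\in\operatorname{int}\mathcal X_0$ and achieves finite-time set aggregation.

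*Proof.* Since $h\operatorname{tr}\underline M^{-1}\ge h/\ell+m-1$, condition (11) implies (5). By continuity, $\partial\mathcal X_0$ is a finite union of compact sets $\Gamma$, on each of which one pair $(\underline M,h)$ satisfies (11). Fix such a $\Gamma$, and choose $\sigma\in(\alpha,\beta)$ with
$$(m+1)\sigma>k\operatorname{tr}\underline M^{-1}.\tag{12}$$

Let $\mathcal E_N$ be the set of initial states of norm at most $N$ for which $x_\infty\in\Gamma$ and (6) holds with $\|\xi\|\le N$ and error at most $Ne^{-\sigma t}$. By Proposition 1, it suffices to show that each $\mathcal E_N$ is null. The constants below may depend on $N$, but not on $t$ or on the points of $\Gamma$.

By Lemma 2, one contour in the strip $-\sigma<\operatorname{Re}s<0$ encloses exactly the nonreal eigenvalues of $A(x)$, for every $x\in\Gamma$. The resolvent integral over this contour gives, for $t\ge0$ and $x,x'\in\Gamma$,
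$$\|e^{A(x)t}\Pi_c(x)-e^{A(x')t}\Pi_c(x')\|\le C\|x-x'\|,\qquad\|e^{-A(x)t}\Pi_c(x)\|\le Ce^{\sigma t}.\tag{13}$$

Fix $t$ and put $\varepsilon=e^{-\sigma t}$. As a subset of the boundary of a convex body, $\Gamma$ can be covered by $C\varepsilon^{1-m}$ balls of radius $\varepsilon$ centered in $\Gamma$. Let $x'$ be one of the centers, and write $A'=A(x')$ and $\Pi'=\Pi_c(x')$. Consider the states in $\mathcal E_N$ with $\|x_\infty-x'\|\le\varepsilon$.

By (6) and (13), the vector $Y=(q(t)-\mathbf x',\dot q(t))$ satisfies
$$\|(I-\Pi')Y\|\le C\varepsilon,\qquad\|e^{-A't}\Pi'Y\|\le C.$$
The projection $I-\Pi'$ has rank $2m$ and bounded norm. So these vectors $Y$ lie in a set of volume at most
$$C\varepsilon^{2m}e^{t\operatorname{tr}(A'\Pi')}\le C\varepsilon^{2m}e^{t\operatorname{tr}A'+kt\operatorname{tr}\underline M^{-1}},\tag{14}$$
where we used part 2) of Lemma 2.

In the variables $(q,p)$, the closed loop is a Hamiltonian field plus damping. Its divergence is
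$$-k\sum_i\operatorname{tr}M_i(q_i)^{-1}.$$
This does not involve $F$, so Liouville's formula remains valid for the Lipschitz force $F$, by mollification. At $q=\mathbf x'$ the divergence equals $\operatorname{tr}A'$. For the states under consideration,
$$\int_0^t\|q(s)-\mathbf x'\|\,ds\le C+Ct\varepsilon\le C.$$
Volumes in $(q,p)$ and in $(q,\dot q)$ are comparable. Hence the flow up to time $t$ multiplies the volume of this set of states by at least $ce^{t\operatorname{tr}A'}$.

Comparing with (14) and summing over the cover, we obtain
$$\operatorname{vol}\mathcal E_N\le C\varepsilon^{m+1}e^{kt\operatorname{tr}\underline M^{-1}}.$$
By (12), the right side tends to zero as $t\to\infty$. ∎

**Remark 1.** For identical agents, take $\underline M=M(x)$ and $h=\lambda_{\max}(M(x))$. Then (11) always holds for $m=1$. For $m=2$, it says that the condition number of $M(x)$ is below $2$. For unequal agents, (11) holds if at each $x\in\partial\mathcal X_0$ all inertia eigenvalues lie in an interval $[\ell,h]$ with $h/\ell<1+1/m$.

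## IV. Finite-Time Aggregation with Polyhedral Targets

For constant inertias and polyhedral targets, the dependence on the dimension can be removed. We keep the notation of Section III-A.

Call a $C^1$ function $\Psi$ *conewise quadratic* if there are finitely many hyperplanes through the origin such that $\Psi$ is a quadratic form on each of the cells they cut out. The squared distance to a polyhedral cone is an example.

**Lemma 3.** Let $\Psi$ be conewise quadratic, and let $y$ solve
$$\mathbf M\ddot y+k\dot y+\nabla\Psi(y)=0$$
with $(y,\dot y)=O(e^{-\sigma t})$ for some $\sigma>\alpha$. Then, for large $t$, $y$ is a finite sum of terms $e^{-\rho t}w$ with real $\rho\ge\sigma$.

*Proof.* Assume $y\not\equiv0$, and let $\rho\ge\sigma$ be the supremum of the exponential decay rates of $(y,\dot y)$. It is finite because $\nabla\Psi$ is Lipschitz. The function $u=e^{\rho t}y$ satisfies
$$\mathbf M\ddot u-D\dot u+\nabla W(u)=0,$$
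where
$$D=2\rho\mathbf M-kI>0,\qquad W(u)=\Psi(u)-\tfrac12u^TK_\rho u.$$
On each cell $W$ is a quadratic form, so $|W|\le C\|\nabla W\|^2$. For small $\varepsilon>0$, the function
$$H=\tfrac12\dot u^T\mathbf M\dot u+W(u)-\varepsilon\nabla W(u)^T\dot u$$
therefore satisfies, almost everywhere,
$$\dot H\ge c\big(\|\dot u\|^2+\|\nabla W(u)\|^2\big)\ge c'|H|.$$

By the choice of $\rho$, $H$ grows more slowly than every exponential. So $H$ is never positive, and it tends to zero exponentially. The same then holds for $\int_t^\infty(\|\dot u\|^2+\|\nabla W\|^2)$ and, by the equation, for $\int_t^\infty\|\ddot u\|^2$. Thus $(u,\dot u)\to(w,0)$ exponentially, with $\nabla W(w)=0$. The choice of $\rho$ forces $w\ne0$. In particular, $\det(S-K_\rho)=0$ for one of the finitely many Hessians $S$ of $\Psi$.

For small $v$ we have
$$\Psi(w+v)=\Psi(w)+\nabla\Psi(w)^Tv+\Psi_1(v),$$
where $\Psi_1$ is conewise quadratic and its Hessians are among those of $\Psi$. For large $t$, the difference $y-e^{-\rho t}w$ solves the original equation with $\Psi_1$ in place of $\Psi$, and it decays at a rate above $\rho$.

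We repeat the argument on this difference. The rates increase strictly and belong to a fixed finite set, so the process ends with a zero remainder. ∎

**Theorem 2.** Let Assumption 1 and (4) hold. Suppose that the $\mathcal X_i$ are polyhedra and that the $M_i$ are constant, with $\ell I\le M_i\le hI$ and $h<2\ell$. Then, for almost every initial state, the solution of (2)–(3) has $x_\infty\in\operatorname{int}\mathcal X_0$ and achieves finite-time set aggregation.

*Proof.* Take $\underline M=\ell I$ and fix $\alpha<\sigma'<\sigma<\beta$. Consider a solution with $x_\infty=x\in\partial\mathcal X_0$. Near $\mathbf x$, the set $\prod_i\mathcal X_i$ coincides with $\mathbf x+\mathcal T$ for a polyhedral cone $\mathcal T$, and only finitely many such cones occur. For large $t$, the function $z=q-\mathbf x$ solves the equation of Lemma 3 with
$$\Psi(z)=\tfrac12z^T\mathcal Lz+\tfrac12\|z\|_{\mathcal T}^2.$$
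By Proposition 1, $z=z_c+y$, where $z_c$ is a free motion with state in $\operatorname{ran}\Pi_c$ and $(y,\dot y)=O(e^{-\sigma t})$.

Let $a^Tz\le0$, with $\|a\|=1$, be one of the inequalities defining $\mathcal T$, and put $f=a^Tz_c$. For large $t$, the positive part of $f$ is at most $\|F\|+\|y\|$. Since $\mathcal Sf=0$, its negative part satisfies
$$f_-(t)\le\sum_jb_jf_+(t+t_j).$$
Hence $\int_0^\infty e^{\sigma't}|f|\,dt<\infty$. But $f$ is an exponential polynomial whose exponents have real parts at least $-\alpha$, so $f\equiv0$.

It follows that translation by $z_c(t)$ leaves $\mathcal T$ unchanged. Therefore $y$ solves the same equation as $z$ for large $t$. By Lemma 3, $y$ is eventually a finite sum of real exponentials, so it eventually stays in one closed cell. Let $S\ge\mathcal L$ be the Hessian of $\Psi$ on that cell. Each term $e^{-\rho t}w$ of $y$ then satisfies $(K_\rho-S)w=0$, with $\rho\ge\sigma$.

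The eigenvalues of $K_\rho-S$ decrease strictly for $\rho>\alpha$. At most $m$ of them are nonnegative, because $K_\rho-S\le\kappa I-\mathcal L$. So all such exponential solutions together span a space of dimension at most $m$, which depends only on $S$.

We now count dimensions in $(q,\dot q)=(\mathbf x,0)+(z_c,\dot z_c)+(y,\dot y)$. The point $x$ lies in one of finitely many hyperplanes of $\mathbb R^m$. At all large integer times, the state therefore lies in one of finitely many affine subspaces of dimension at most
$$(m-1)+(2nm-2m)+m=2nm-1.$$
The flow maps are locally bi-Lipschitz, so the preimages of these subspaces are null. ∎

## V. Failure of Finite-Time Aggregation

We now show that the constants in Theorems 1 and 2 cannot be raised. In each example the targets and the inertia are chosen first, and aggregation fails for every sufficiently small damping.

### A. Coriolis forces in a network

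The next theorem assumes $\lambda_n\ge2$. This holds whenever some weight is at least $1$, and in particular for unit weights.

**Theorem 3.** Let $m\ge2$, $n\ge2$ and $\eta>0$, and let the graph be connected with $\lambda_n\ge2$. There are boxes $\mathcal X_i$ satisfying Assumption 1 and a smooth common inertia matrix $M$ with the following properties.

1. Everywhere, $\lambda_{\max}(M)\operatorname{tr}M^{-1}<m+1+\eta$ and the condition number of $M$ is below $2+\eta$.
2. For every sufficiently small $k>0$, there is a nonempty open set of initial states for which $q_1(t)\notin\mathcal X_1$ for all $t\ge0$.

*Proof.* Write $\lambda=\lambda_n$, let $\psi$ be a corresponding unit eigenvector of $L$, and put $f=(\psi_i^2)_i$. Then $\mathbf 1^Tf=1$. Also $\|f\|<1\le\lambda-1$, since $\psi\perp\mathbf 1$ has at least two nonzero entries. We can thus choose $\gamma>2$, as close to $2$ as we wish, with
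$$\|f\|<4\lambda/\gamma-\lambda-1.\tag{15}$$

Denote the first two coordinates of $q_i$ by $u_i$ and $y_i$. Take
$$M=\operatorname{diag}\big(\gamma+\chi(y),\,1,\,\gamma,\dots,\gamma\big),$$
where $\chi$ is smooth, uniformly small, and equal to $2by$ near $y=0$ for some $b>0$. For $\chi=0$ we would have $\lambda_{\max}(M)\operatorname{tr}M^{-1}=m-1+\gamma$, so 1) can be arranged. Let $\mathcal X_i=[-1,1]^m$ for $i\ge2$, and let $\mathcal X_1$ be the part of this cube where $y\le0$. The remaining coordinates decouple and will be ignored.

Substitute $(\sqrt\varepsilon\,u_i,\varepsilon y_i)$ for $(u_i,y_i)$. While the agents are near the origin and $y_1>0$, the closed loop reads
$$\frac d{dt}\big[(\gamma+2b\varepsilon y_i)\dot u_i\big]+k\dot u_i+(Lu)_i=0,\qquad\ddot y+k\dot y+L_1y=b\,(\dot u_i^2)_i.\tag{16}$$
Here $L_1=L+e_1e_1^T$ is positive definite. Put $\beta=k/\gamma$, so that $\beta<k/2$.

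*Step 1: a solution for $\varepsilon=0$.* Let $\omega^2=\lambda/\gamma-\beta^2/4$ and $Q(s)=(s^2+ks)I+L_1$. For small $k$ and $\varepsilon=0$, system (16) has a solution $(u^0,y^0)$ with
$$\dot u^0=e^{-\beta t/2}\cos(\omega t)\,\psi,$$
$$y^0=\tfrac b2e^{-\beta t}\Big[Q(-\beta)^{-1}f+\operatorname{Re}\big(e^{2i\omega t}Q(-\beta+2i\omega)^{-1}f\big)\Big].$$
As $k\to0$, the first entry of $Q(-\beta)^{-1}f$ tends to $e_1^TL_1^{-1}f$. This equals $\mathbf 1^Tf=1$, because $L_1\mathbf 1=e_1$.

The vector $Q(-\beta+2i\omega)^{-1}f$ tends to $(L_1-4\lambda I/\gamma)^{-1}f$. Its norm is below $1$, by (15) and $L_1\le(\lambda+1)I$. Hence, for each small $k$,
$$y_1^0(t)\ge ce^{-\beta t},\qquad t\ge0.\tag{17}$$
Fix such a $k$, small enough that also $k^2<4\gamma\lambda_2$ and $k^2<4\lambda_{\min}(L_1)$.

*Step 2: persistence.* Put $v_i=(1+2b\varepsilon y_i/\gamma)\dot u_i$. Let $\Xi=(u^\perp,v)$, where $u^\perp$ is the part of $u$ orthogonal to $\mathbf 1$, and let $Y=(y,\dot y)$.

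The first equation of (16) is a linear system for $\Xi$, perturbed by $O(\varepsilon\|y\|\|v\|)$. This linear system is diagonalizable, with eigenvalues $-\beta$ and $-\beta/2\pm i\omega_j$. Its transition matrix is thus $O(e^{-\beta t/2})$. The transition matrix of the linear part of the second equation is $O(e^{-kt/2})$.

Consider a solution of (16) whose initial state is within $\delta$ of that of $(u^0,y^0)$, and define
$$d(t)=e^{\beta t/2}\|\Xi-\Xi^0\|+e^{\beta t}\|Y-Y^0\|.$$
As long as $d\le1$, the perturbation is $O(\varepsilon e^{-3\beta t/2})$. Variation of constants gives
$$\|\Xi-\Xi^0\|\le C(\delta+\varepsilon)e^{-\beta t/2}.$$
The forcing in the second equation then differs from its reference value by at most $C(\delta+\varepsilon)e^{-\beta t}$. Since $k/2>\beta$, it follows that
$$\|Y-Y^0\|\le C(\delta+\varepsilon)e^{-\beta t}.$$

For small $\delta$ and $\varepsilon$, we conclude that $d(t)\le C(\delta+\varepsilon)<1$ for all $t$. By (17), $y_1(t)>0$ for all $t$. The variables $u$ and $y$ are bounded uniformly in $\varepsilon$, so the unscaled agents stay near the origin. These solutions of (16) are therefore solutions of (2)–(3). For a fixed small $\varepsilon>0$, their initial states fill an open set. ∎

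### B. Constant inertia

**Theorem 4.** Let $m\ge2$, $n=1$ and $\gamma>2$. There are a constant inertia matrix of condition number $\gamma$ and a box $\mathcal X_1$ with the following property. For every sufficiently small $k>0$, there is a nonempty open set of initial states for which $q_1(t)\notin\mathcal X_1$ for all $t\ge0$.

*Proof.* By adding decoupled coordinates, we may assume $m=2$. Take $M=\operatorname{diag}(\gamma,1)$ and $\nu=(\sin\vartheta,\cos\vartheta)^T$, and put $\gamma_\vartheta=\gamma\cos^2\vartheta+\sin^2\vartheta$. Since $\gamma>2$, we can fix a small $\vartheta>0$ such that
$$3/\gamma_\vartheta<1+1/\gamma.\tag{18}$$
Let $\mathcal X_1$ be a square in $\{\nu^Tq\le0\}$ with one side on the line $\nu^Tq=0$, centered at the origin.

Near the origin and outside the square, the closed loop is
$$M\ddot q+k\dot q+\nu\nu^Tq=0.$$
Its characteristic polynomial is
$$s\big[\gamma s^3+k(1+\gamma)s^2+(k^2+\gamma_\vartheta)s+k\big].$$
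As $k\to0$, the cubic has a real root $-\rho=-k/\gamma_\vartheta+o(k)$ and two nonreal roots. From the sum of the roots, the nonreal ones have real part
$$-\tfrac k2\big(1+1/\gamma-1/\gamma_\vartheta\big)+o(k).$$
By (18), this is less than $-\rho$ for small $k$.

The mode $w$ belonging to $-\rho$ has $\nu^Tw\ne0$. Otherwise $w$ would be an eigenvector of $M$ orthogonal to $\nu$, and there is none. Normalize $\nu^Tw=1$.

The zero mode is orthogonal to $\nu$. Hence both $q(t)$ and $e^{\rho t}\nu^Tq(t)$ are bounded by a constant times the norm of the initial state, uniformly in $t\ge0$. For small $\varepsilon>0$, every solution starting close enough to the solution $\varepsilon e^{-\rho t}w$ thus stays near the origin and keeps $\nu^Tq(t)>0$. ∎

### C. Discussions

"Almost every" cannot be replaced by "every". Take three unit masses on the line, coupled by the path $1$–$2$–$3$ with unit weights. Let $\mathcal X_2=[-1,0]$ and $\mathcal X_1=\mathcal X_3=[-1,1]$. There are small solutions with $q_2\equiv0$ and $q_1=-q_3\not\equiv0$. Along them, some agent is outside $\mathcal X_0$ at all but isolated times.

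Some bound on the damping is also needed. A unit mass on the line with $k\ge2$, started outside an interval and moving away from it, never enters it. We do not claim that (4) is the best such bound.

The inertia condition is a cost of model-free control. On a fixed graph with constant weights, the model-based law in [1, Section IV] produces the closed loop of (2)–(3) with $M_i=I$. By Theorem 1, that law achieves finite-time aggregation from almost every initial state, for arbitrary inertias, when $k^2\le2\mu$.

Theorems 3 and 4 do not say that every system beyond the thresholds fails. For instance, the two-link arm simulated in [1] has condition number above $8$, and our results do not decide its behavior under (3).

## VI. Conclusions

We have shown that the inertia matrices, which play no role in asymptotic set aggregation, matter for whether a weakly damped group gets inside its target. On a fixed connected graph, with a bounded intersection that has interior, the trace condition (11) gives finite-time aggregation from almost every initial state for arbitrary convex targets. For constant inertias and polyhedral targets, an eigenvalue ratio below $2$ suffices. Neither constant can be raised when $m\ge2$.

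The cases of equality remain open, as do switching graphs. It is also open whether a ratio below $2$ suffices for general convex targets and variable inertia, when $m\ge3$ or when planar agents have unequal inertias.
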